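\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage{hyperref}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\pmin}{p_{\min}}

\begin{document}
\title{\bf An elementary proof that noisy mixtures of linear regressions can be learned}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Huang and Chen: the weight vectors of a separated mixture of linear regressions can be recovered in quasi-polynomial time under subgaussian noise of unknown law. We replace sum-of-squares clustering by Gaussian integration by parts and the min--max formula for eigenvalues. The proof also gives more, since the running time is polynomial when the separation and the noise level are fixed.
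\end{abstract}

\section{Introduction}
A sample $(x,y)$ from a mixture of linear regressions (MLR) is generated by
\begin{equation}\label{model}
z\sim\operatorname{multinomial}(p),\qquad x\sim\mathcal N(0,I_d),\qquad y=\langle w_z,x\rangle+\eta .
\end{equation}
Here $z\in[k]$, $x$ and $\eta$ are independent. The law of the noise is unknown, except that $\E e^{t\eta}\le e^{\sigma^2t^2/2}$ for all real $t$. From independent samples we wish to estimate $w_1,\dots,w_k$, up to order, with Euclidean error $\epsilon$ and failure probability $\delta$.

\medskip\noindent
\textbf{Assumptions.} The algorithm is given $k$, $\sigma$, and numbers $\pmin>0$ and $c\in(0,1)$ such that:\\
(A1) $p_i\ge\pmin$ for all $i$.\\
(A2) $|w_i|\le1$ for all $i$, and $|w_i-w_j|\ge c$ whenever $i\ne j$.
\medskip

For zero or small noise, the dependence of the running time on $k$ was reduced from exponential \cite{LL18} to subexponential \cite{CLS} and then to quasi-polynomial \cite{DK20}. Huang and Chen \cite[Theorem 2.4]{HC} allow every noise level. Assuming also that $|w_i|\ge c$ and $\epsilon<1/k$, their theorem gives error $\mathcal O(\epsilon)$ in time
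\begin{equation}\label{old}
\exp\big(\mathcal O(((1+\sigma)/c^2)^2)\big)\,
\poly\big(1/\pmin,k,d,1/\epsilon,1/\delta,(dk)^{(\log(1/\epsilon))^2}\big).
\end{equation}
They keep the samples whose label is near a large threshold, and leave the main work to the sum-of-squares clustering theorems of Hopkins and Li \cite{HL}.\footnote{The reduction also needs care, because selecting on the label biases the noise. For $\eta\sim\mathcal N(0,\sigma^2)$ one has $\E[x\mid y=\tau,z=i]=\tau w_i/(|w_i|^2+\sigma^2)$, whereas the centre used in \cite[Lemma 2.1]{HC} is $\tau w_i/|w_i|^2$. We use no statement from \cite{HC}.} Later, Diakonikolas and Kane \cite{DK25} and Cao, Qi and Wang \cite{CQW} found algorithms for MLR that are polynomial in $k$. Their main theorems on MLR concern density estimation under Gaussian noise and, in \cite{CQW}, recovery of the $w_i$ without noise.

We prove the theorem of \cite{HC} from first principles, with the smaller running time
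\begin{equation}\label{new}
(2k)^{\mathcal O(c^{-2}\log(2+\sigma))}\,\poly(d,1/\pmin,1/\epsilon,1/\delta).
\end{equation}
All implied constants and degrees in this note are absolute. The idea is that tensor powers of the vectors $(1,w_i)$, of order about $c^{-2}\log k$, are almost orthogonal. After compressing these powers to $\R^k$, we obtain for each $v\in\R^d$ a $k\times k$ matrix with eigenvalues close to the numbers $\langle v,w_i\rangle$. Difference quotients of these eigenvalues give the coordinates of the $w_i$.

The ingredients have known sources. The moment identity in Lemma~\ref{moment} appears in terms of Hermite tensors in \cite{DK25}, and for low orders in \cite{SJA}. The iterated compression is due to Liu and Li \cite{LL22} and was applied to MLR in \cite{DK25,CQW}; the latter paper also adds a known offset to the regression. The classical complex representation of Hermite polynomials is used for such estimates by Zheng \cite{Zheng}, with a similar variance computation, and by Zhou \cite{Zhou}. Reading parameters from a pair of moment matrices is Jennrich's method \cite{LRA,HK}, and matching projections along nearby directions comes from \cite{KMV}.

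The closest argument is Zhou's \cite{Zhou}, for the different model of regression with self-selection. It already combines complex covariates, compression of almost orthogonal powers and Jennrich's method. It must handle biased moments, and it finds directions from eigenvectors and then lengths by a separate regression. Our contribution is a short analysis for the model (\ref{model}). Lengths and directions are found together from eigenvalues, so we need no perturbation bound for eigenvectors, no clustering and no refinement step.

\section{Main results}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. Brackets $\langle\cdot,\cdot\rangle$ and transposes never involve complex conjugation. We count real arithmetic operations and Gaussian or uniform draws, and treat the diagonalization of a symmetric matrix as a polynomial time operation. Recall the min--max formula: the $j$-th smallest eigenvalue of a real symmetric matrix $A$ is
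\[
\min_{\dim S=j}\ \max_{0\ne\zeta\in S}\ \zeta^\top A\zeta/|\zeta|^2 ,
\]
where $S$ ranges over linear subspaces. In particular, a symmetric perturbation of norm at most $\gamma$ moves each ordered eigenvalue by at most $\gamma$.

Put $n=d+1$ and $u_i=(1,w_i)\in\R^n$, with coordinates numbered $0,\dots,d$. Then $1\le|u_i|^2\le2$. For each sample, draw fresh independent $x_0\sim\mathcal N(0,1)$ and $X'\sim\mathcal N(0,I_n)$, and form
\[
X=(x_0,x),\qquad Y=x_0+y=\langle u_z,X\rangle+\eta,\qquad Z=X+\sqrt{-1}\,X'.
\]
The first lemma estimates averages of polynomials over the $u_i$. The noise causes no bias, and the variance bound does not depend on $d$.

\begin{lemma}\label{moment}
Let $s\ge1$ and $q(u)=\langle T,u^{\otimes s}\rangle$, where $T$ is a real tensor with $|T|\le1$. Then $\xi=Y^s\,{\rm Re}\,q(Z)/s!$ satisfies
\[
\E\xi=\sum_{i=1}^kp_i\,q(u_i),\qquad \E\xi^2\le K^s,\quad\text{where }K=16(2+\sigma^2).
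\]
\end{lemma}
\begin{proof}
Condition on $z$ and $\eta$, and let $D_\alpha=\partial/\partial X_\alpha+\sqrt{-1}\,\partial/\partial X'_\alpha$. Gaussian integration by parts gives $\E[Z_\alpha F]=\E[D_\alpha F]$ for every polynomial $F$ in $X,X'$. Since $D_\alpha Z_\beta=0$ for all $\alpha,\beta$, we can remove the factors of $q(Z)$ one at a time and obtain
\[
\E[q(Z)F]=\E[q(D)F].
\]
For $F=Y^s$ the right side is $s!\,q(u_z)$. Taking real parts and averaging proves the first claim.

Next take $F=q(\overline Z)$. As $D_\alpha\overline Z_\beta=2\cdot\mathbf 1_{\alpha=\beta}$, we get $\E|q(Z)|^2=2^s\sum_\pi\langle T,T^\pi\rangle\le2^ss!$, where $\pi$ runs over the permutations of the $s$ indices of $T$. The same bound for $q^2$, whose tensor is $T\otimes T$, reads $\E|q(Z)|^4\le4^s(2s)!$.

Now drop the conditioning and put $\rho^2=2+\sigma^2$. We have $\E e^{tY}\le e^{\rho^2t^2/2}$, so $\Pr(|Y|>t)\le2e^{-t^2/(2\rho^2)}$. Integrating this tail gives $\E Y^{4s}\le2(2\rho^2)^{2s}(2s)!$. By Cauchy--Schwarz and $\binom{2s}{s}\le4^s/2$,
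\[
\E\xi^2\le\frac{(\E Y^{4s}\,\E|q(Z)|^4)^{1/2}}{(s!)^2}
\le\sqrt2\,(4\rho^2)^s\binom{2s}{s}\le K^s .
\]
\end{proof}

We now build tensor powers one factor at a time, returning to dimension $k$ after each factor. Fix a degree $m$, a step size $h$, an accuracy $\gamma$ and a batch size $N$ by
\begin{gather*}
m=\Big\lceil\frac{8\log(4k)}{c^2}\Big\rceil,\qquad
h=\frac{\delta c}{2k^2\sqrt d},\qquad
\gamma=\frac{\epsilon h\pmin}{24\,d\,2^m},\\
N=\Big\lceil\frac{2(m+1)(nk)^2K^{2m+2}}{\delta\gamma^2}\Big\rceil,
\end{gather*}
where $\epsilon,\delta\in(0,1)$. Start from the constant map $f_0(u)=(1,0,\dots,0)\in\R^k$. For $t=1,\dots,m+1$, do the following.
\begin{enumerate}
\item Put $g_t(u)=u\otimes f_{t-1}(u)$. Let $\widehat M_t$ be the average, over $N$ fresh samples, of the symmetric $nk\times nk$ matrix $Y^{2t}\,{\rm Re}\big(g_t(Z)g_t(Z)^\top\big)/(2t)!$.
\item Put $f_t=P_tg_t$, where the $k$ rows of $P_t$ are orthonormal eigenvectors for the $k$ largest eigenvalues of $\widehat M_t$.
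\end{enumerate}
We have $g_t(u)=L_tu^{\otimes t}$ for a real matrix $L_t$ with $\|L_t\|\le1$, because $L_1$ is an isometry and $L_{t+1}=I_n\otimes(P_tL_t)$. So, given the earlier rounds, Lemma~\ref{moment} applies to each entry of $g_tg_t^\top$, with $s=2t$ and with $T$ the tensor product of two rows of $L_t$. Thus $\widehat M_t$ has conditional mean
\[
M_t=\sum_{i=1}^kp_i\,g_t(u_i)g_t(u_i)^\top
\]
and mean squared Frobenius error at most $(nk)^2K^{2t}/N$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{good}
\|\widehat M_t-M_t\|\le\gamma\qquad\text{for }t=1,\dots,m+1.
\end{equation}
On this event the compressed powers form a well-conditioned basis of $\R^k$.

\begin{lemma}\label{basis}
If (\ref{good}) holds, then the vectors $a_i=f_m(u_i)$ satisfy $\sum_{i=1}^ka_ia_i^\top\succeq\frac12I_k$.
\end{lemma}
\begin{proof}
Fix $t$, and let $r_i=(I-P_t^\top P_t)g_t(u_i)$ be the part discarded in round $t$. Since $M_t$ has rank at most $k$, the $(k+1)$-st largest eigenvalue of $\widehat M_t$ is at most $\gamma$. As $r_i$ is orthogonal to the rows of $P_t$,
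\[
p_i|r_i|^4=p_i\langle r_i,g_t(u_i)\rangle^2\le r_i^\top M_tr_i
\le r_i^\top\widehat M_tr_i+\gamma|r_i|^2\le2\gamma|r_i|^2 .
\]
Hence $|r_i|^2\le2\gamma/\pmin$. Moreover,
\[
\langle f_t(u_i),f_t(u_j)\rangle
=\langle u_i,u_j\rangle\,\langle f_{t-1}(u_i),f_{t-1}(u_j)\rangle-\langle r_i,r_j\rangle .
\]
Since $|\langle u_i,u_j\rangle|\le2$, induction on $t$ gives, for all $i,j$,
\begin{equation}\label{gram}
\big|\langle a_i,a_j\rangle-\langle u_i,u_j\rangle^m\big|
\le(2^m-1)\frac{2\gamma}{\pmin}\le\frac1{4k}.
\end{equation}
For $i\ne j$, assumption (A2) and Cauchy--Schwarz give
\[
|u_i|^2|u_j|^2-\langle u_i,u_j\rangle^2
=|w_i-w_j|^2+|w_i|^2|w_j|^2-\langle w_i,w_j\rangle^2\ge c^2 .
\]
As $|u_i|^2|u_j|^2\le4$, it follows that
\begin{equation}\label{angle}
\frac{|\langle u_i,u_j\rangle|^m}{|u_i|^m|u_j|^m}\le(1-c^2/4)^{m/2}\le\frac1{4k}.
\end{equation}
Let $A$ be the square matrix with columns $a_i/|u_i|^m$. By (\ref{gram}), (\ref{angle}) and $|u_i|\ge1$, each entry of $A^\top A-I_k$ has absolute value at most $1/(2k)$. So $A^\top A\succeq\frac12I_k$. Finally, $AA^\top$ has the same eigenvalues as $A^\top A$, and $\sum_ia_ia_i^\top\succeq AA^\top$.
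\end{proof}

The last matrix $M_{m+1}=\sum_ip_i(u_iu_i^\top)\otimes(a_ia_i^\top)$ consists of blocks of size $k\times k$. Let $B_0,\dots,B_d$ be its top row of blocks, and put $B(v)=\sum_{\ell=1}^dv_\ell B_\ell$ for $v\in\R^d$. Since $u_i=(1,w_i)$,
\[
B_0=\sum_{i=1}^kp_i\,a_ia_i^\top,\qquad
B(v)=\sum_{i=1}^kp_i\langle v,w_i\rangle\,a_ia_i^\top .
\]
Define $\widehat B_0$ and $\widehat B(v)$ from $\widehat M_{m+1}$ in the same way. They are symmetric, because each block of $g_{m+1}(Z)g_{m+1}(Z)^\top$ is a multiple of $f_m(Z)f_m(Z)^\top$. We obtain $B(v)$ by multiplying the top row of blocks by $(0,v)\otimes I_k$, a matrix of norm $|v|$. So (\ref{good}) implies
\begin{equation}\label{blocks}
\|\widehat B_0-B_0\|\le\gamma,\qquad\|\widehat B(v)-B(v)\|\le\gamma|v|.
\end{equation}
These matrices reveal the projections of the $w_i$ in every direction.

\begin{lemma}\label{eigen}
If (\ref{good}) holds, then $\widehat B_0$ is positive definite. For $v\in\R^d$, let $\lambda_1(v)\le\dots\le\lambda_k(v)$ be the numbers $\langle v,w_i\rangle$ in increasing order, and let $\widehat\lambda_1(v)\le\dots\le\widehat\lambda_k(v)$ be the eigenvalues of $\widehat B_0^{-1/2}\widehat B(v)\widehat B_0^{-1/2}$. Then, for all $v$ and $j$,
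\[
|\widehat\lambda_j(v)-\lambda_j(v)|\le8\gamma|v|/\pmin .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{basis} gives $B_0\succeq\frac12\pmin I_k$. As $\gamma\le\pmin/4$, we get $\widehat B_0\succeq\frac14\pmin I_k$. For $0\ne\theta\in\R^k$ consider
\[
R(\theta)=\frac{\theta^\top B(v)\theta}{\theta^\top B_0\theta},\qquad
\widehat R(\theta)=\frac{\theta^\top\widehat B(v)\theta}{\theta^\top\widehat B_0\theta}.
\]
The substitution $\zeta_i=\sqrt{p_i}\,\langle a_i,\theta\rangle$ is invertible by Lemma~\ref{basis}, and turns $R$ into $\sum_i\langle v,w_i\rangle\zeta_i^2/|\zeta|^2$. Hence $|R|\le|v|$, and the min--max values of $R$ are the $\lambda_j(v)$. The substitution $\zeta=\widehat B_0^{1/2}\theta$ shows that those of $\widehat R$ are the $\widehat\lambda_j(v)$. It therefore suffices to compare $R$ and $\widehat R$ pointwise. By (\ref{blocks}),
\[
|\widehat R(\theta)-R(\theta)|
=\frac{\big|\theta^\top(\widehat B(v)-B(v))\theta-R(\theta)\,\theta^\top(\widehat B_0-B_0)\theta\big|}{\theta^\top\widehat B_0\theta}
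\le\frac{2\gamma|v|}{\pmin/4}.
\]
\end{proof}

We can now finish the algorithm. If $\widehat B_0$ is not positive definite, output zero vectors. Otherwise draw $v$ uniformly from $[-1,1]^d$, and output the vectors $w_1^*,\dots,w_k^*$ with coordinates
\begin{equation}\label{output}
w^*_{i,\ell}=\frac{\widehat\lambda_i(v+he_\ell)-\widehat\lambda_i(v)}{h},
\end{equation}
where $e_1,\dots,e_d$ is the standard basis of $\R^d$.

To bound the error, fix $i\ne j$. Some coordinate of $w_i-w_j$ has absolute value at least $c/\sqrt d$. Conditioning on the other coordinates of $v$ gives
\[
\Pr\big(|\langle v,w_i-w_j\rangle|\le2h\big)\le2h\sqrt d/c=\delta/k^2 .
\]
There are fewer than $k^2/2$ pairs. So with probability at least $1-\delta$, the event (\ref{good}) holds and the numbers $\langle v,w_i\rangle$ are more than $2h$ apart. Assume this, and label the components so that these numbers increase. Replacing $v$ by $v+he_\ell$ moves each of them by at most $h$, so their order is unchanged. Thus $\lambda_i(v+he_\ell)-\lambda_i(v)=hw_{i,\ell}$. Since $|v|+|v+he_\ell|\le3\sqrt d$, Lemma~\ref{eigen} yields
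\[
|w^*_{i,\ell}-w_{i,\ell}|\le\frac{24\sqrt d\,\gamma}{h\pmin}\le\frac{\epsilon}{\sqrt d},
\qquad\text{and hence}\qquad|w_i^*-w_i|\le\epsilon .
\]

To bound the cost, note that the maps $f_t$ and $g_t$ are stored through the matrices $P_t$; the matrices $L_t$ are never formed. The recursion evaluates $g_t(Z)$ in $\mathcal O(mnk^2)$ operations. We process $(m+1)N$ samples and diagonalize $\mathcal O(m+d)$ matrices of order at most $nk$. Since $m$, $k$ and $1/c$ are at most $2^m$, the total cost is $(2+\sigma)^{\mathcal O(m)}\poly(d,1/\pmin,1/\epsilon,1/\delta)$, which is (\ref{new}). To compare this with (\ref{old}), use
\[
\frac{\log(2+\sigma)}{c^2}\,\log(2k)\le\frac{1+\sigma}{c^2}\,\log(2k)
\le\Big(\frac{1+\sigma}{c^2}\Big)^2+(\log(2k))^2 .
\]
The last term is a constant if $k=1$, and is $\mathcal O\big((\log(1/\epsilon))^2\log(dk)\big)$ if $2\le k<1/\epsilon$. This completes the proof of the main theorem.

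\begin{theorem}\label{main}
Assume (A1) and (A2), and let $\epsilon,\delta\in(0,1)$. Given samples from (\ref{model}), the algorithm above outputs $w_1^*,\dots,w_k^*$ such that, with probability at least $1-\delta$ and after relabelling, $|w_i^*-w_i|\le\epsilon$ for all $i\in[k]$. Its sample size and running time are at most
\[
(2k)^{\mathcal O(c^{-2}\log(2+\sigma))}\,\poly(d,1/\pmin,1/\epsilon,1/\delta).
\]
For $\epsilon<1/k$ they are therefore within the bound (\ref{old}) of \cite[Theorem 2.4]{HC}.
\end{theorem}

\section{Conclusion}
The theorem of Huang and Chen follows from one moment identity, a recursion for inner products and the min--max formula. The argument needs no lower bound on $|w_i|$ and no relation between $\epsilon$ and $k$, and it gives polynomial time for fixed $c$ and $\sigma$. The noise enters only through Lemma~\ref{moment}, whose proof is unchanged if each component has its own $\sigma$-subgaussian noise law. That lemma does rely on Gaussian covariates, and other designs would require a substitute for it.

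\section*{Data availability}
This work is theoretical and involves no data set.

\begin{thebibliography}{99}
\bibitem{CQW} Y. Cao, H. Qi and H. Wang, Learning mixtures of linear regressions in polynomial time, arXiv:2612.50967.
\bibitem{CLS} S. Chen, J. Li and Z. Song, Learning mixtures of linear regressions in subexponential time via Fourier moments, STOC 2020; arXiv:1912.07629.
\bibitem{DK20} I. Diakonikolas and D. M. Kane, Small covers for near-zero sets of polynomials and learning latent variable models, FOCS 2020.
\bibitem{DK25} I. Diakonikolas and D. M. Kane, Implicit high-order moment tensor estimation and learning latent variable models, FOCS 2025; arXiv:2411.15669.
\bibitem{HL} S. B. Hopkins and J. Li, Mixture models, robustness, and sum of squares proofs, STOC 2018; arXiv:1711.07454.
\bibitem{HK} D. Hsu and S. M. Kakade, Learning mixtures of spherical Gaussians: moment methods and spectral decompositions, ITCS 2013.
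\bibitem{HC} Y. Huang and L. Chen, On the robust learning mixtures of linear regressions, arXiv:2305.15317.
\bibitem{KMV} A. T. Kalai, A. Moitra and G. Valiant, Efficiently learning mixtures of two Gaussians, STOC 2010.
\bibitem{LRA} S. E. Leurgans, R. T. Ross and R. B. Abel, A decomposition for three-way arrays, SIAM J. Matrix Anal. Appl. 14 (1993), 1064--1083.
\bibitem{LL18} Y. Li and Y. Liang, Learning mixtures of linear regressions with nearly optimal complexity, COLT 2018; arXiv:1802.07895.
\bibitem{LL22} A. Liu and J. Li, Clustering mixtures with almost optimal separation in polynomial time, STOC 2022; arXiv:2112.00706.
\bibitem{SJA} H. Sedghi, M. Janzamin and A. Anandkumar, Provable tensor methods for learning mixtures of generalized linear models, AISTATS 2016; arXiv:1412.3046.
\bibitem{Zheng} Z. Zheng, Polynomial learning of positive ReLU networks under Gaussian inputs, arXiv:2610.25116.
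\bibitem{Zhou} F. Zhou, Linear regression with self-selection bias in polynomial time, arXiv:2611.17228.
\end{thebibliography}
\end{document}
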